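# The Rate of Convergence of Truncated Iterated Projections Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Steihaug showed that sparse and symmetric quasi-Newton methods remain superlinearly convergent when the iterated projections defining the update are truncated. We study the worst case rate of his Broyden-based and Powell symmetric Broyden-based methods, with exact steps, a positive definite Hessian and any fixed number of projections. For every sparsity pattern that is not a union of full diagonal blocks, there is a convex quadratic whose worst case error after $k$ steps is $(\Theta(1)/k)^{k/2}$. Three variables suffice, and the untruncated update has error $O(e^{-ck^2})$ from the same starting data. If the graph of the pattern has two vertices at distance three, the worst case error is $e^{-\Theta(k\log k)}$ on every strictly convex quadratic with that pattern. For unions of full diagonal blocks in $n$ variables, the local error is at most $e^{-ck^{1+1/n}}$, also on nonlinear problems with a Hölder continuous Hessian.

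**Keywords:** Sparse and symmetric updates, iterated projections, rate of convergence

## 1. Introduction

Consider the equation

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is the gradient of a function to be minimized. We assume that $F$ is continuously differentiable near a solution $x^*$, that $F'$ is Hölder continuous at $x^*$ with exponent $0<p\le1$, and that $A=F'(x^*)$ is positive definite.

Let $K$ be a symmetric set of index pairs containing the diagonal, and let $\mathcal S$ be the space of symmetric matrices that vanish outside $K$. We assume $F'(x)\in\mathcal S$ and regard $K$ as a graph on $\{1,\dots,n\}$. We call $K$ a *block pattern* if every connected component is complete. The dense pattern is a block pattern. The tridiagonal pattern with $n\ge3$ is not.

The methods have the following form:

> Given $x_0$ and $B_0\in\mathcal S$
> FOR $k=0,1,\dots$ DO
> &emsp;Solve $B_ks_k=-F(x_k)$
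> &emsp;Set $x_{k+1}=x_k+s_k$ and $y_k=F(x_{k+1})-F(x_k)$
> &emsp;Compute $B_{k+1}$ by $j$ iterated projections.

Let $\mathcal Q_k=\{B:Bs_k=y_k\}$, let $\mathcal T$ be the space of symmetric matrices, and let $P_{\mathcal X}$ be the projection onto $\mathcal X$ in the Frobenius norm. The two updates we study are

$$B_{k+1}=(P_{\mathcal S}P_{\mathcal Q_k})^jB_k, \tag{1.2}$$

$$B_{k+1}=(P_{\mathcal S}P_{\mathcal Q_k\cap\mathcal T})^jB_k. \tag{1.3}$$

These are the methods (3.11) and (3.9) of Steihaug [14]. As $j\to\infty$, both tend to the sparse and symmetric least change update of Marwil [11] and Toint [15]; see [2].

Steihaug asked whether $j$ has to be infinite, and proved that any $j\ge1$ gives local and superlinear convergence. Superlinear convergence can, however, be very slow or very fast. Our question is how fast the truncated methods are, and whether truncation or sparsity costs anything.

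For the quadratic problem $F(x)=Ax$, define the worst case error

$$W_k(A,\delta)=\sup\{\,|x_k|/|x_0| : x_0\ne0,\ B_0\in\mathcal S,\ \|B_0-A\|_F\le\delta\,\}.$$

Fix either method and a finite $j$, and let $\delta$ be small. In Section 2 we derive the bound $W_k\le(C\delta^2/k)^{k/2}$ from [14].

In Section 3 we show that this bound is attained, up to the value of $C$, for some positive definite $A\in\mathcal S$ whenever $K$ is not a block pattern. The exponent $1/2$ can be approached arbitrarily closely along a single infinite run. From the same starting data, the untruncated update has error $O(e^{-ck^2})$. We also show that $W_k\ge k^{-Ck}$ for every positive definite $A\in\mathcal S$ if $K$ has two vertices at distance three.

In Section 4 we prove the bound $e^{-ck^{1+1/n}}$ for block patterns. Block patterns are therefore exactly the patterns on which these methods always beat $k^{-k/2}$. In particular, on every strictly convex tridiagonal quadratic with $n\ge4$, imposing the sparsity gives a worse asymptotic worst case rate than ignoring it.

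## 2. The Error Equations

We write $|\cdot|$ for the Euclidean norm and $P=P_{\mathcal S}$. The positive constants $c$ and $C$ may depend on the problem, the method and $j$, but not on the iteration index. Put

$$E_k=B_k-A,\qquad u_k=s_k/|s_k|,\qquad \rho_k=|E_ku_k|.$$

With $u=s/|s|$ and $r=(Bs-y)/|s|$, one iterated projection is [14, (3.27)–(3.28)]

$$B\mapsto B-P(du^T+ud^T),\qquad d=C_ur, \tag{2.1}$$

where $C_u=\frac12I$ for (1.2) and $C_u=I-\frac12uu^T$ for (1.3). Hence $j$ projections give $B-\Lambda_u(r)$, where $\Lambda_u(r)\in\mathcal S$ is linear in $r$ and polynomial in $u$. For any $s\neq0$, put $\Lambda_s(r)=\Lambda_{s/|s|}(r/|s|)$ and

$$U_s(E)=E-\Lambda_s(Es).$$

Lemma 2.2 of [14], applied with $y=0$ and $M=0$, gives

$$\|U_u(E)\|_F^2\le\|E\|_F^2-|Eu|^2\qquad(E\in\mathcal S,\ |u|=1). \tag{2.2}$$

This also holds in the limit $j=\infty$.

**Lemma 2.1:** Let $F(x)=Ax$ and $\|E_0\|_F\le\delta\le1/(2\|A^{-1}\|_2)$. Then

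$$c\rho_k|x_k|\le|x_{k+1}|\le C\rho_k|x_k|, \tag{2.3}$$

$$W_k(A,\delta)\le(C\delta^2/k)^{k/2}. \tag{2.4}$$

Conversely, let a finite or infinite sequence $(E_k,u_k)$, with $E_0\in\mathcal S$, $\|E_0\|_F\le\delta$ and $u_k\neq 0$, satisfy

$$E_{k+1}=U_{u_k}(E_k),\qquad E_ku_k\ \text{is a nonzero multiple of}\ (A+E_{k+1})u_{k+1}. \tag{2.5}$$

Then there is a run with $B_k=A+E_k$ and $s_k$ parallel to $u_k$.

**Proof.** We have $E_{k+1}=U_{u_k}(E_k)$. Thus (2.2) gives $\|E_k\|_F\le\delta$ and $\sum\rho_k^2\le\delta^2$. In particular, the $B_k$ are uniformly positive definite. The identities

$$B_ks_k=-Ax_k,\qquad Ax_{k+1}=-E_ks_k$$

give (2.3). The inequality of arithmetic and geometric means then gives (2.4).

For the converse, take $x_0=-A^{-1}B_0u_0$ and use $B_{k+1}s_{k+1}=E_ks_k$ inductively. ∎

The passage from square summability to (2.4) is the one used for dense updates in [5, 8, 13].

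## 3. Slow Convergence of Sparse and Symmetric Updates

Assume that $K$ is not a block pattern. After renumbering, $(1,2),(2,3)\in K$ and $(1,3)\notin K$. We will construct runs whose steps alternate between the two sides of an almost null vector of $E_k$. The matrix $A$ will be chosen so that, to leading order, this oscillation neither decays nor drifts.

Call a vector *mirror symmetric* if it is supported on $\{1,2,3\}$ and $x_1=x_3$. Call $E\in\mathcal S$ mirror symmetric if it is supported on these indices and is invariant under their interchange $1\leftrightarrow3$. We take $A$ to be a mirror symmetric matrix plus the identity on the remaining indices. By (2.1), mirror symmetry of $x_k$ and $E_k$ is preserved.

In the coordinates $(x_2,\sqrt2x_1)$, mirror symmetric matrices become arbitrary symmetric $2\times2$ matrices. The matrix $A$ is positive definite if its $2\times2$ form is. The effect of $P$ on $du^T+ud^T$ is to halve the $(2,2)$ entry.

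Let $u=(\cos\varphi,\sin\varphi)$ and $v=(-\sin\varphi,\cos\varphi)$, and put

$$a=u^TEu,\qquad b=v^TEu,\qquad e=v^TEv.$$

Let $\mu=\frac12$ for (1.2) and $\mu=1$ for (1.3). Then (2.1) becomes

$$a'=\chi\sin^2\varphi,\qquad b'=(1-\mu)b+\chi\sin\varphi\cos\varphi,\qquad e'=e+\chi\cos^2\varphi,$$

where $\chi=\sin\varphi\,(\frac12a\sin\varphi+\mu b\cos\varphi)$. After $j$ projections,

$$a'=g_{11}a+g_{12}b,\qquad b'=g_{21}a+g_{22}b,\qquad e'=e+O(\varphi^2)a+O(\varphi)b. \tag{3.1}$$

The coefficients are analytic in $\varphi$, with $g_{11}=O(\varphi^4)$, $g_{21}=O(\varphi^3)$ and

$$\begin{aligned}
g_{12}&=2^{-j}\varphi^3+O(\varphi^5), & g_{22}&=2^{-j}(1+j\varphi^2)+O(\varphi^4) &&\text{for (1.2)},\\
g_{12}&=\varphi^{2j+1}+O(\varphi^{2j+3}), & g_{22}&=O(\varphi^2) &&\text{for (1.3)}.
\end{aligned}$$

Fix a small angle $\phi<0$ and define

$$\varepsilon=-g_{12}(\phi)>0,\qquad q=g_{22}(\phi),\qquad\kappa=-g_{12}'(\phi),\qquad\Delta_*=1-2q-\kappa.$$

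For (1.2) with $j=1$, we have $\Delta_*=\frac12\phi^2+O(\phi^4)$. In all other cases $\Delta_*$ has a positive limit as $\phi\to0$. Thus

$$\Delta_*\ge\phi^2/4. \tag{3.2}$$

In the frame $(u,v)$ belonging to the angle $\phi$, take

$$A=\begin{pmatrix}\varepsilon m&1\\1&\alpha/\varepsilon\end{pmatrix},\qquad \alpha=\frac{1+\Delta}{m}.$$

The parameters $m$ and $\Delta$ will be close to $1$ and $\Delta_*$. Since the determinant is $\Delta$, the matrix is positive definite when $m,\Delta>0$.

Let $\varphi_k$ be the angle of $u_k$, and let $a_k,b_k,e_k$ be the entries of $E_k$ in its frame. Introduce scaled variables by

$$\varphi_k=\phi+\varepsilon z_k,\qquad b_k=\varepsilon e_kS_k,\qquad a_k=\varepsilon w_kb_k,\qquad D=z_{k+1}-z_k.$$

Turning the frame through the angle $\vartheta=\varepsilon D$ gives

$$\begin{aligned}
a_{k+1}&=a'\cos^2\vartheta+b'\sin2\vartheta+e'\sin^2\vartheta,\\
b_{k+1}&=b'\cos2\vartheta+\tfrac12(e'-a')\sin2\vartheta,\\
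e_{k+1}&=a'\sin^2\vartheta-b'\sin2\vartheta+e'\cos^2\vartheta.
\end{aligned}$$

Since $\varepsilon=O(|\phi|^3)$, substitution of (3.1) turns the first condition in (2.5) into

$$\begin{aligned}
S_{k+1}&=qS_k+D+tR_1,\\
w_{k+1}S_{k+1}&=-(1+\kappa z_k)S_k+2qS_kD+D^2+tR_2,\\
e_{k+1}&=e_k(1+tR_3),
\end{aligned}\tag{3.3}$$

where $t=\phi^4$. The $R_i$ are analytic in $(\phi,S_k,z_k,w_k,D)$ and vanish when $S_k=D=0$.

For the second condition, define the slope of a vector $(\xi_1,\xi_2)$ in the frame of $\phi$ to be $\xi_1/(\varepsilon\xi_2)$. Up to $t$ times analytic functions, the slopes of $E_ku_k$ and $Au_k$ are respectively $w_k-z_k$ and $M(z_k)$, where

$$M(z)=\frac{m+z}{1+\alpha z}=m-\Delta z+\Delta\alpha z^2-\Delta\alpha^2z^3+\cdots.$$

Denote the exact slopes by $X(w_k,z_k)$ and $\tilde M(z_k)$. We use their difference $\iota=X-\tilde M$ as a coordinate in place of $w$. The slope of a sum is the mean of the slopes, weighted by the second components. Hence the second condition in (2.5) is

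$$X(w_k,z_k)=\tilde M(z_{k+1})+e_{k+1}S_{k+1}\iota_{k+1}R_4 \tag{3.4}$$

with $R_4$ analytic, together with $e_kS_k\ne0$.

We temporarily treat $m,\Delta,q,\kappa,\phi,t$ as independent parameters near their limits for $\phi\to0$. Below, "smooth" means of class $C^r$ for a sufficiently large fixed $r$, jointly in variables and parameters.

**Lemma 3.1:** Near $(S,z,\iota,e)=0$, the relations (3.3)–(3.4) have a locally invariant smooth manifold with coordinates $(\eta,\zeta,\tilde e)$. On it $z=\zeta+\eta$, the ratios $S/\eta$ and $e/\tilde e$ are close to $2/(1+q)$ and $1$, and one iteration has the form

$$\begin{aligned}
\eta_+&=-\eta\,\bigl(1+G(h,\zeta,\tilde e)\bigr)+O(|\eta|^5),\\
\zeta_+&=\zeta+hY(h,\zeta,\tilde e)+O(|\eta|^5),\\
\tilde e_+&=\tilde e\,\bigl(1+O(|t|h)\bigr),
\end{aligned}\qquad h=\eta^2. \tag{3.5}$$

The functions $G$ and $Y$ are smooth. If both vanish at $(0,0,0)$, they vanish at $(0,0,\tilde e)$ for all small $\tilde e$.

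**Proof.** We first solve backwards. At the base point, the derivative of the first two right sides of (3.3) with respect to $(S_k,D)$ is

$$\begin{pmatrix}q&1\\-1&0\end{pmatrix},$$

and their derivative with respect to $w_k$ is zero. Equation (3.4) determines $w_k$, and the last equation of (3.3) determines $e_k$. Thus state $k$ is an analytic function of state $k+1$.

If $S_{k+1}=0$, then $S_k=D=\iota_k=0$ and $e_k=e_{k+1}$. The points with $S=\iota=0$ are therefore fixed. At the base point the backward map has eigenvalues $-1,1,1,0$, and the eigenvector for $0$ is the $\iota$-axis.

We use the center manifold theorem [10, Theorem 2.1]. It states that a smooth map, at a fixed point with no eigenvalue outside the unit circle, has a locally invariant and locally attracting smooth manifold tangent to the generalized eigenspace of the eigenvalues of modulus one. This manifold contains all nearby fixed points.

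Applying the theorem with the parameters adjoined as variables gives a graph $\iota=\iota(S,z,e)$ that vanishes for $S=0$. On this graph the backward map is a local diffeomorphism. Its inverse is the forward iteration, which fixes the plane $S=0$ with a transverse multiplier $\lambda$ close to $-1$.

The variable $e$ affects $(S,z,\iota)$ only through the last term of (3.4). On the graph, that term changes $w_k$ by $O(S^2)$. It changes $S_k$ and $D$ by $O(|S|^3)$, because they vanish with $S_{k+1}$ for every $w_k$. The invariance equation now shows that the coefficient of $S$ in $\iota(S,z,e)$ is independent of $e$. Consequently, the expansions of $S_+$ and $z_+$ through order $S^2$ are independent of $e$.

Next we remove, in this order, the terms of order $S$ in $(z_+,e_+)$, order $S^2$ in $S_+$, order $S^3$ in $(z_+,e_+)$, and order $S^4$ in $S_+$. Each is removed by adding a term of the same order to the corresponding variable. The divisors are

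$$\lambda-1,\qquad\lambda^2-\lambda,\qquad\lambda^3-1,\qquad\lambda^4-\lambda,$$

and none is zero. The resulting map commutes with a change of sign of the first coordinate, up to terms of order five.

Let $\eta$ and $\zeta$ be the odd and even parts of $z$ in that coordinate. By (3.3), $\eta=\frac12(1+q)S$ to first order at the base point. So $\eta,\zeta$ can be used as coordinates, and this gives the first two lines of (3.5).

The transformed variable $\tilde e$ is still divisible by $e$. Its relative change is $O(\eta^2)$ and vanishes for $t=0$, which gives the third line. Finally, the condition $G=Y=0$ at $h=\zeta=0$ involves only the expansions of $S_+$ and $z_+$ through order $S^2$. It is therefore independent of $\tilde e$. ∎

**Lemma 3.2:** For small $\phi<0$, with $q,\kappa,t$ at their actual values, there are $m,\Delta>0$ for which $G(0,0,0)=Y(0,0,0)=0$. For this choice the matrix

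$$L=\frac{\partial(2G,Y)}{\partial(h,\zeta)}(0,0,0)$$

has eigenvalues $-\nu<0<\nu'$. Here $c\phi^2\le\nu\le C$, with $c,C$ independent of $\phi$, and $-\nu$ has an eigenvector of the form $(1,\psi_*)$.

**Proof.** First take $t=e=0$. Then $w_k=z_k+M(z_{k+1})$, and (3.3) becomes

$$S_{k+1}-qS_k=z_{k+1}-z_k,\qquad QS_{k+1}+RS_k=0, \tag{3.6}$$

where

$$Q=z_k+M(z_{k+2}),\qquad R=1+\kappa z_k-q(z_{k+1}-z_k).$$

Split $S_k=S^{\rm o}+S^{\rm e}$ into its odd and even parts in $\eta$, and put $\omega=(1-q)/(1+q)$.

At $\zeta=0$, the terms of order $\eta$ in (3.6) give $G(0,0,0)=1/m-1$. For $m=1$ they also give $S^{\rm o}=2\eta/(1+q)+O(|\eta|^3)$. The terms of order $\eta^2$ then give, to that order,

$$(1-q)S^{\rm e}=hY,\qquad 2S^{\rm e}+(\Delta-\Delta_*)\eta S^{\rm o}=0.$$

Hence $Y(0,0,0)=-\omega(\Delta-\Delta_*)$ when $m=1$. Both $G$ and $Y$ vanish at the origin for $(m,\Delta)=(1,\Delta_*)$, and their Jacobian with respect to $(m,\Delta)$ is nonsingular.

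Fix these values and put $\Omega=\Delta\alpha$. Give $\eta$ weight one and $\zeta$ weight two. Then $G$ has weight at least two, while $hY$ and $S^{\rm e}$ have weight at least four. Modulo weight four,

$$\begin{aligned}
z_{k+1}&=\zeta-\eta(1+G),\qquad z_{k+2}=\zeta+\eta(1+2G),\\
R&=1+(\kappa+2q)\eta+\kappa\zeta+qG\eta,\\
Q&=1+(1-\Delta)(\eta+\zeta)+\Omega h+\eta(2\Omega\zeta-\Omega\alpha h-2\Delta G).
\end{aligned}$$

Modulo weight five, $S_{k+1}=-(1+G)S^{\rm o}+S^{\rm e}$ and $(1-q)S^{\rm e}=hY$. Dividing the second equation of (3.6) by $S^{\rm o}$, we obtain

$$R-(1+G)Q+\eta Y/\omega=0\quad\text{modulo weight four}.$$

The terms of weight one cancel. Those of weights two and three give the linear parts

$$G=-\Omega h-2q\zeta,\qquad Y=\omega\bigl[2\Omega\zeta-\Omega\alpha h-(q+3\Delta-1)G\bigr].$$

Therefore

$$\det L=-4\omega\alpha^2\Delta_*(\Delta_*+q).$$

The limit of $\Delta_*+q$ as $\phi\to0$ is at least $\frac12$. By (3.2), $\det L\le-c\phi^2$.

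Now restore $t=\phi^4$. The implicit function theorem gives $(m,\Delta)=(1,\Delta_*)+O(\phi^4)$, and $L$ changes by $O(\phi^4)$. So $m,\Delta>0$ and $\det L\le-c\phi^2$ still hold. Since $L$ is bounded, the claims about the eigenvalues follow.

It remains to exclude $(0,1)$ as an eigenvector for $-\nu$. For (1.2), $L_{12}\to-4\cdot2^{-j}\neq0$. For (1.3), $L_{22}\to4>0$. Either fact excludes it. ∎

**Theorem 3.3:** Suppose that $K$ is not a block pattern. Fix (1.2) or (1.3), a finite $j\ge1$ and $\beta>0$. There are a positive definite $A\in\mathcal S$ and $c,\delta_0>0$ with the following property. For each $0<\delta\le\delta_0$ and each integer $N\ge1$, there is a run on $F(x)=Ax$ with $x_0\ne0$ and $\|B_0-A\|_F\le\delta$ such that

$$|x_{k+1}|\ge\frac{c\,\delta N^\beta}{(N+k)^{1/2+\beta}}\,|x_k|\qquad\text{for all }k\ge0. \tag{3.7}$$

In particular, for all $k\ge1$,

$$(c'\delta^2/k)^{k/2}\le W_k(A,\delta)\le(C\delta^2/k)^{k/2}, \tag{3.8}$$

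and a single run satisfies $|x_k|\ge(c\delta)^k(k!)^{-1/2-\beta}|x_0|$ for all $k$.

**Proof.** Choose $A$ by Lemma 3.2. Write $\zeta=(\psi_*+\psi)h$, and fix $\psi_1>0$ with $|L_{12}|\psi_1\le\nu/4$. For $|\psi|\le\psi_1$, Lemma 3.1 gives

$$\begin{aligned}
h_+&=h-h^2\bigl(\nu-L_{12}\psi+o(1)\bigr),\\
\psi_+&=\psi+h\bigl(\psi(\nu+\nu'-L_{12}\psi)+o(1)\bigr),
\end{aligned}$$

uniformly as $h,\tilde e\to0$. The last assertion of Lemma 3.1 is what makes the remainders $o(1)$. For small $h>0$ and $\tilde e$, it follows that

$$\nu/2\le1/h_+-1/h\le3\nu. \tag{3.9}$$

Moreover, a point with $\psi=\pm\psi_1$ leaves $[-\psi_1,\psi_1]$ on the same side in one step.

Start with $h_0=h_*/N$ and $\tilde e_0=\delta/4$, where $h_*>0$ is small and fixed. Then $\|E_0\|_F\le\delta$. As long as $|\psi|\le\psi_1$, the variable $h$ decreases, and $\tilde e$ stays small by (2.2).

Consider the initial values of $\psi$ whose orbit first leaves the interval upwards, and those whose orbit first leaves it downwards. These sets are disjoint and nonempty. They are relatively open because of the behavior at the endpoints. Since the interval is connected, some orbit never leaves it.

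Along this orbit, (3.9) gives $h_k\ge c/(N+k)$ and

$$\sum_{i<k}h_i\le C+\frac2\nu\log(1+k/N).$$

By (3.5),

$$\tilde e_k\ge c\delta(1+k/N)^{-C_1\phi^4/\nu},$$

where $C_1$ is independent of $\phi$. Lemma 3.2 gives $\phi^4/\nu=O(\phi^2)$, so we may choose $\phi$ at the outset such that $C_1\phi^4/\nu\le\beta$.

The orbit satisfies (2.5), and

$$\rho_k\ge|b_k|\ge c\,\tilde e_k\sqrt{h_k}.$$

Lemma 2.1 now gives (3.7). Multiplying the first $N$ inequalities gives the lower bound in (3.8) for $k=N$, and the upper bound is (2.4). The last assertion is the case $N=1$. ∎

The next result shows that truncation is the cause of these slow runs.

**Theorem 3.4:** Let $A$ be as in Theorem 3.3, and use the untruncated update $j=\infty$. If $x_0$ and $E_0$ are mirror symmetric and $\|E_0\|_F\le 1/(2\|A^{-1}\|_2)$, then

$$|x_k|\le Ce^{-ck^2}|x_0|.$$

This includes all starting data constructed in Theorem 3.3.

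**Proof.** Mirror symmetry is preserved in the limit $j\to\infty$. We may assume that the run does not terminate. For $k\ge1$, the secant equation gives $E_ku_{k-1}=0$. Thus the $2\times2$ form of $E_k$ is a multiple of $v_{k-1}v_{k-1}^T$, and

$$\rho_k\ge c\|E_k\|_F\,|\sin(\varphi_k-\varphi_{k-1})|.$$

From $B_{k+1}s_{k+1}=E_ks_k$ we get $u_{k-1}^TB_{k+1}u_{k+1}=0$. Uniform positive definiteness implies $|\sin(\varphi_{k+1}-\varphi_{k-1})|\ge c$.

Hence $\rho_i\ge c\|E_i\|_F$ for $i=k$ or $i=k+1$. By (2.2), $\|E_{k+2}\|_F\le(1-c)\|E_k\|_F$. So $\rho_k\le Ce^{-ck}$, and (2.3) gives the result. ∎

The matrix in Theorem 3.3 was chosen for the purpose. If we give up the exact exponent, a different construction works for every matrix on a large class of patterns.

**Theorem 3.5:** Suppose that $K$ has two vertices at distance three. Fix (1.2) or (1.3) and a finite $j\ge1$. For every positive definite $A\in\mathcal S$ and every $0<\delta\le1/(2\|A^{-1}\|_2)$, there is $C$ such that

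$$W_N(A,\delta)\ge N^{-CN}\qquad\text{for all }N\ge2.$$

**Proof.** Let $1,2,3,4$ be a shortest path between the two vertices, and let $\mathbf e_i$ denote the coordinate vectors. The vector $A\mathbf e_4$ vanishes at vertex $1$ and at all its neighbors, and the same holds with $1$ and $4$ interchanged. By (2.1),

$$\Lambda_{\mathbf e_1}(A\mathbf e_4)=\Lambda_{\mathbf e_4}(A\mathbf e_1)=0. \tag{3.10}$$

Partition the indices into $\{1,4\}$ and the rest. For small $\theta>0$, we seek a solution of (2.5) of the form

$$E_k=\begin{pmatrix}\theta^2D_k&\theta Y_k^T\\ \theta Y_k&H_k\end{pmatrix},\qquad
u_k=\begin{pmatrix}v_k\\ H_k^{-1}(-\theta Y_kv_k+\theta^2\iota_k)\end{pmatrix}.$$

The blocks have the sparsity imposed by $K$, so $D_k$ is diagonal. The vector $u_k$ is not normalized. We take $v_k=(1,m_k)$ for even $k$ and $v_k=(m_k,1)$ for odd $k$. With $T_k=D_k-Y_k^TH_k^{-1}Y_k$, we have

$$E_ku_k=\theta^2r_k,\qquad r_k=\begin{pmatrix}T_kv_k+\theta Y_k^TH_k^{-1}\iota_k\\ \iota_k\end{pmatrix}.$$

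Let $\Lambda^{11},\Lambda^{21},\Lambda^{22}$ be the blocks of $\Lambda_{u_k}(r_k)$. Then (2.5) reads

$$\begin{gathered}
r_k=\lambda_k(A+E_{k+1})u_{k+1},\qquad\lambda_k\ne0,\\
D_{k+1}=D_k-\Lambda^{11},\qquad Y_{k+1}=Y_k-\theta\Lambda^{21},\qquad H_{k+1}=H_k-\theta^2\Lambda^{22}.
\end{gathered}\tag{3.11}$$

These equations extend smoothly to $\theta=0$. There, take $D_k=0$, $m_k=0$ and $Y_k=(\mathbf e_2,\mathbf e_3)$. Let $H_k$ be $\delta/(2\sqrt n)$ times the permutation matrix that interchanges $2$ and $3$. Then $T_k$ has zero diagonal and nonzero off-diagonal entries. Since $A_{14}=0$, the first equation determines $\lambda_k\neq0$ and $\iota_k$. By (3.10), the other equations hold. We have found a solution of period two.

Let $\xi_k$ and $z_k$ be the deviations of $(D_k,Y_k,H_k,m_k)$ and $(\lambda_k,\iota_k)$ from this solution. At $\theta=0$, the equations determine successively $(\lambda_k,m_{k+1})$, $\iota_k$ and the new blocks, with nonsingular Jacobian. By the inverse function theorem, (3.11) is locally equivalent to

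$$\xi_{k+1}=J_k\xi_k+f_k,\qquad z_k=g_k. \tag{3.12}$$

Here $J_k$ has period two. The functions $f_k,g_k$ are continuous in the unknowns with indices $k$ and $k+1$, and

$$|f_k|\le C(|\xi_k|^2+\theta),\qquad |g_k|\le C(|\xi_k|+\theta).$$

Let $l$ be the dimension of $\xi_k$. For prescribed $f_0,\dots,f_{N-1}$, the linear recursion in (3.12) has a solution, depending linearly on $f$, with

$$\max|\xi_k|\le CN^l\max|f_k|.$$

To obtain it, split $J_1J_0$ into its spectral parts of modulus at most one and greater than one. Solve forwards in the first part, where powers grow at most with degree $l-1$, and backwards in the second.

Fix $z_N=0$. Substituting this solution operator into (3.12) gives a continuous map of the unknowns. Take $\varrho=c_1N^{-l}$ and $\theta=\varrho^2$, with $c_1$ small. The map sends the set

$$\max|\xi_k|\le\varrho,\qquad\max|z_k|\le2C\varrho$$

into itself, so Brouwer's theorem gives a solution of (3.11) for $0\le k<N$.

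For small $c_1$ this solution has $\|E_0\|_F\le\delta$ and $|E_ku_k|/|u_k|\ge c\theta^2\ge c'N^{-4l}$. Lemma 2.1 completes the proof. ∎

## 4. Block Patterns

We now let $K$ be a block pattern and return to the nonlinear problem (1.1). Let $x_0$ and $B_0$ be sufficiently close to $x^*$ and $A$. By the local convergence theory in [1] and [14, Lemma 3.2 and Theorem 3.3],

$$|x_{k+1}-x^*|\le\tfrac12|x_k-x^*|,\qquad\|E_k\|_F\le1/(2\|A^{-1}\|_2). \tag{4.1}$$

Put $\chi_k=2^{-pk}$. Hölder continuity gives $y_k=As_k+O(\chi_k)|s_k|$. Hence

$$E_{k+1}=U_{u_k}(E_k)+O(\chi_k),\qquad B_{k+1}s_{k+1}=|s_k|\bigl(E_ku_k+O(\chi_k)\bigr), \tag{4.2}$$

$$|x_{k+1}-x^*|\le C(\rho_k+\chi_k)|x_k-x^*|. \tag{4.3}$$

Let $\sigma_1(k)\ge\dots\ge\sigma_n(k)$ be the singular values of $E_k$, and define

$$t_m(k)^2=\sum_{i>m}\sigma_i(k)^2.$$

The next lemma extends (2.2) to the part of the spectrum below a gap.

**Lemma 4.1:** There are $0<\gamma<1$ and $c_0,C_0>0$ such that, if $1\le m<n$ and

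$$\max\{t_m(k),\rho_k,\rho_{k+1},\chi_k\}\le\gamma\sigma_m(k),$$

then

$$t_m(k+1)^2\le t_m(k)^2-c_0\rho_k^2+C_0\chi_k, \tag{4.4}$$

$$\sigma_m(k+1)\ge\sigma_m(k)-C_0\rho_k^2/\sigma_m(k)-C_0\chi_k. \tag{4.5}$$

For $m=0$, (4.4) holds without any further hypothesis.

**Proof.** The case $m=0$ follows from (2.2) and (4.2). For $m\ge1$, drop the index $k$ and write $\sigma=\sigma_m$.

Let $\Pi$ be the spectral projector of $E$ for its $n-m$ eigenvalues of smallest modulus, and let $\Pi'=I-\Pi$. Both are functions of $E$, so they are block diagonal. Consequently

$$\Pi P(X)\Pi=P(\Pi X\Pi),\qquad \Pi'P(X)\Pi'=P(\Pi'X\Pi'). \tag{4.6}$$

This is the only place where the pattern is used.

Put $T=\Pi E\Pi$ and $\hat u=\Pi u/|\Pi u|$. Since $|\Pi'u|\le\rho/\sigma$, we have $u=\hat u+O(\rho/\sigma)$.

Let $E^{(i)}$, $0\le i\le j$, be the inner iterates leading to $U_u(E)$, and put $T^{(i)}=\Pi E^{(i)}\Pi$. By (2.1), $E^{(i)}-E=O(\rho)$. Together with $\Pi E\Pi'=0$, this gives

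$$\Pi C_uE^{(i)}u=C_{\hat u}T^{(i)}\hat u+O(\rho^2/\sigma).$$

By (4.6), $T^{(i+1)}$ is therefore obtained from $T^{(i)}$ by one iterated projection in the direction $\hat u$, up to $O(\rho^2/\sigma)$. The block belonging to $\Pi'$ changes by $O(\rho|\Pi'u|)$. After $j$ projections,

$$\begin{aligned}
\Pi U_u(E)\Pi&=U_{\hat u}(T)+O(\rho^2/\sigma),\\
\Pi'U_u(E)\Pi'&=\Pi'E\Pi'+O(\rho^2/\sigma),\\
\Pi U_u(E)\Pi'&=O(\rho).
\end{aligned}$$

For small $\gamma$, the spectra of the two diagonal blocks are at distance at least $\sigma/2$. If the diagonal blocks of a symmetric matrix have spectra at distance $g$, deleting its off-diagonal block $Z$ changes each ordered eigenvalue by at most $\|Z\|_2^2/g$ [7]. This and (4.2) prove (4.5).

The same estimate, with (2.2) applied to $T$ and the inequality $|T\hat u|\ge|\Pi Eu|$, gives

$$t_m(k+1)^2\le t_m(k)^2-|\Pi Eu|^2+C\gamma\rho^2+C\chi. \tag{4.7}$$

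It remains to bound $|\Pi Eu|$ from below. Since $B_{k+1}$ is uniformly positive definite, (4.2) gives

$$u_{k+1}^TEu\ge c\rho-C\chi.$$

On the other hand,

$$\sigma|\Pi'u_{k+1}|\le|Eu_{k+1}|\le\rho_{k+1}+C(\rho+\chi)\le C\gamma\sigma.$$

Thus $|\Pi Eu|\ge(c-C\gamma)\rho-C\chi$. Substitution in (4.7) proves (4.4) when $\gamma$ is small. ∎

**Theorem 4.2:** Let $K$ be a block pattern, and let $F$ satisfy the assumptions of Section 1. Fix (1.2) or (1.3) and a finite $j\ge1$. There is $c>0$ such that, for all $x_0$ and $B_0\in\mathcal S$ sufficiently close to $x^*$ and $F'(x^*)$,

$$|x_k-x^*|\le e^{-ck^{1+1/n}}|x_0-x^*|\qquad(k\ge0).$$

**Proof.** We consider only indices before termination. Let $\epsilon>0$ be small and $\ell=\log(1/\epsilon)$. We first show that

$$\#\{k:\rho_k\ge\epsilon\}\le C\ell^n. \tag{4.8}$$

Choose $k_0=O(\ell)$ with $(1+C_0)\sum_{k\ge k_0}\chi_k\le\epsilon^3$, and put

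$$\tau_m(k)=t_m(k)^2+C_0\sum_{i\ge k}\chi_i.$$

Call a finite interval of indices $k\ge k_0$ *$m$-good* if $\tau_m(k+1)\le\tau_m(k)-c_0\rho_k^2$ throughout. Every such interval is $0$-good.

Let $N_m$ be the supremum of the number of indices with $\rho_k\ge\epsilon$ in an $i$-good interval, over $m\le i<n$. Put $N_n=0$. It suffices to prove

$$N_m\le C\ell\,(N_{m+1}+2). \tag{4.9}$$

Take an $m$-good interval and discard the indices after the last one with $\rho_k\ge\epsilon$. On what remains, $\tau_m$ is nonincreasing, $c_0\epsilon^2\le\tau_m\le C$ and $t_m^2\ge\tau_m/2$.

For a small constant $b>0$, divide the interval into $O(\ell/b)$ pieces, on each of which $\tau_m$ loses at most the fraction $b$ of its initial value. On a piece $[k',k'']$, with $t=t_m(k')$, we have

$$\sum_{k'\le k<k''}\rho_k^2\le2bt^2/c_0.$$

Let $i>m$ be the least index with $t_i(k')\le\gamma\sigma_i(k')/4$. It exists because $t_n=0$. Put $g=\sigma_i(k')$. The inequalities $\sigma_{l+1}\ge t_l/\sqrt n$ and the minimality of $i$ give

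$$g\ge\bigl(\gamma/(4\sqrt n)\bigr)^n\,t\ge c\epsilon.$$

We can therefore fix $b$, independently of $\epsilon$, so that

$$\rho_k\le\gamma g/2\quad(k'\le k<k''),\qquad \frac{2C_0}{g}\sum_{k'\le k<k''}\rho_k^2\le g/4.$$

If $i=n$, then $\rho_{k'}\ge g$, which forces $k''=k'$.

If $i<n$, apply Lemma 4.1 successively for $k'\le k\le k''-2$. Inequality (4.5) keeps $\sigma_i(k)\ge g-g/4-\epsilon^3\ge g/2$. Inequality (4.4) keeps

$$t_i(k)^2\le\gamma^2g^2/16+\epsilon^3\le\gamma^2g^2/4.$$

Thus the hypotheses of the lemma persist, and $[k',k''-2]$ is $i$-good. Each piece contains at most $N_{m+1}+2$ indices with $\rho_k\ge\epsilon$. This proves (4.9), and hence (4.8).

For large $k$, choose $\ell=c_1k^{1/n}$ so that the right side of (4.8) is at most $k/8$. At least $k/4$ indices $i\in[k/2,k)$ then satisfy $\rho_i+\chi_i\le2\epsilon$. Using (4.3) for these indices and (4.1) for the others gives

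$$|x_k-x^*|\le(2C\epsilon)^{k/4}|x_0-x^*|\le e^{-ck^{1+1/n}}|x_0-x^*|.$$

The finitely many smaller values of $k$ follow from (4.1) after decreasing $c$. ∎

Upper bounds of the form $(C/k)^{k/2}$ were obtained for dense updates by Rodomanov and Nesterov [13], Jin and Mokhtari [5], and Lin, Ye and Zhang [8]. Jiang and Mokhtari [4] obtain bounds of this type for a globalized method whose online learning update can preserve sparsity and symmetry. Theorem 3.3 shows that the truncated methods attain this rate on one fixed convex quadratic in three variables. In contrast, Gay [3] proved that the dense Broyden method solves a nonsingular linear system in at most $2n$ steps.

Liu, Li and Wen [9] construct a nonquadratic objective on which BFGS with exact line searches has Q-order one. Their result compares consecutive errors, whereas (3.7) bounds the whole error sequence from below. The faster rates in [6, 12] come from updating along specially selected directions. Theorem 4.2 uses only the quasi-Newton steps.

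Steihaug's third method [14, (3.6)] is based on Schubert's update. On a block pattern it is (1.2) applied to each block separately, so Theorem 4.2 covers it. The lower bounds of Section 3 are not proved for that method. They are also worst case results, and make no claim about typical starting points. Finally, we do not know the best exponent in Theorem 4.2.
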